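# Heavy Frequencies of Log-Concave Measures: A Route to Agnostic Learning with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Do label queries make agnostic learning easier when the coordinates of the input are dependent? We answer this question for log-concave distributions. For every such distribution on $\mathbb R^n$ that is known to the learner, we prove that halfspaces can be learned with queries to error $\mathrm{opt}+\varepsilon$ in time $2^{\mathrm{polylog}(n/\varepsilon)}$. The same bound holds for functions of polylogarithmically many halfspaces, and for two-layer networks of any width and polynomial total weight. The main step is a Goldreich–Levin theorem that does not use independence: the frequencies of polynomial norm that have correlation $\eta$ with a bounded function lie in quasi-polynomially many balls of radius $O(\sqrt{\log(1/\eta)})$, whose centers can be found in quasi-polynomial time. This radius is optimal up to a constant, and quasi-polynomially many balls can be necessary. In contrast, a learner with the same guarantee and no knowledge of the distribution would solve continuous LWE in quasi-polynomial time.

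## 1 Introduction

Halfspaces are among the simplest classifiers, and competing with the best one on arbitrary labels is already difficult. Given a distribution $\mu$ on $\mathbb R^n$ and labels $f:\mathbb R^n\to\{\pm1\}$, an *agnostic* learner must output a classifier $h$ with

$$\Pr_\mu[h\ne f]\le \mathrm{opt}+\varepsilon,\qquad \mathrm{opt}=\inf_{w,b}\Pr_\mu[\mathrm{sign}(w\cdot x-b)\ne f(x)].\tag{1}$$

Under lattice assumptions, a learner that sees only random examples needs a running time whose exponent grows polynomially with $1/\varepsilon$, even for Gaussian $\mu$ (Diakonikolas et al., 2023; Tiegel, 2023). Queries to $f$ are known to help in the Gaussian case (Diakonikolas et al., 2024).

The standard broader setting is that of log-concave distributions, which include the uniform distribution on every convex body. Such a distribution need not have independent coordinates in any basis. To our knowledge, no algorithm, with or without queries, was known to achieve (1) for all of them in time $2^{n^{o(1)}}$ when $\varepsilon=1/n$.

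We give a quasi-polynomial algorithm. Its task is to locate narrow peaks of the Fourier transform of $f\mu$. Conditioning on a noisy observation of $x$ shrinks the measure and so widens the peaks. We condition repeatedly until a peak reaches the origin, then undo the observations one at a time, correcting our estimate with low-order moments. The obstacle is that the transform of a log-concave measure may decay only like $1/|\xi|$. We show that moment tensors reveal every direction in which the decay is slow.

**Our contributions.**

1. **Locating heavy frequencies (Section 4).** Under any log-concave measure, we compute a quasi-polynomial cover of the large Fourier coefficients of a bounded function.
2. **Agnostic learning (Sections 5.1 and 5.2).** We achieve (1) in time $2^{\mathrm{polylog}(n/\varepsilon)}$, and extend this to functions of several halfspaces and to two-layer networks.
3. **The need to know the distribution (Section 5.3).** Examples and queries alone cannot give this running time, assuming that continuous LWE is hard.

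## 2 Related Work

The problem comes from *agnostic learning*, the algorithm belongs to *Fourier search with queries*, and the analysis uses *high-dimensional probability*.

**Agnostic learning.** Polynomial regression achieves (1) under log-concave distributions in time $n^{g(\varepsilon)}$, where $g$ grows at least polynomially in $1/\varepsilon$ (Kalai et al., 2008; Kane et al., 2013). Pesenti et al. (2026) give nearly optimal exponents for Gaussian inputs. The weaker guarantee $O(\mathrm{opt})+\varepsilon$ is attainable in polynomial time (Awasthi et al., 2017). We keep the constant one in front of $\mathrm{opt}$ and make the dependence on $1/\varepsilon$ quasi-polynomial.

**Fourier search with queries.** Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) find large Fourier coefficients on the cube, and Akavia et al. (2003) give a coarse-to-fine search on cyclic groups. Gopalan et al. (2008) turn Fourier search into agnostic learning. We use this reduction in the boosting form of Kalai and Kanade (2009).

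Feldman (2009) showed that queries do not help distribution-free agnostic learning, and asked about halfspaces under a fixed distribution. The closest work to ours is Diakonikolas et al. (2024), who obtain time $\mathrm{poly}(n)2^{\mathrm{poly}(1/\varepsilon)}$ for the Gaussian. Our result applies to every log-concave distribution.

**High-dimensional probability.** Our conditioning scheme is a form of stochastic localization (Eldan, 2013), controlled through Klartag's (2023) Poincaré bound. The iterated Poincaré inequality in Lemma B.1 follows Kothari and Steinhardt (2017) and Liu and Li (2022). Deducing Gaussian behavior from a zero-free transform is classical; see Michelen and Sahasrabudhe (2019). Extracting a vector from a tensor with random Gaussian directions follows Barak et al. (2015). Our main structural contribution is Lemma 4.2.

## 3 A Learning Task without Independence

We first recall the properties of log-concave measures that we need, then specify the learner's access to the data.

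### 3.1 A Short Primer on Log-Concavity

Throughout, $n\ge3$, and $C,c>0$ denote absolute constants. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 3.1.** A probability measure is *log-concave* if it has density $e^{-V}$ with $V:\mathbb R^n\to(-\infty,\infty]$ convex. It is *$t$-strongly* log-concave if $V(x)-t|x|^2/2$ is convex. It is *rounded* if its mean has norm at most $1$ and its covariance lies between $I/2$ and $2I$.

Let $X$ be log-concave with covariance $\Sigma$, and let $\theta$ be a unit vector.

**(F1) Marginals** (Lovász and Vempala, 2007). If $\theta\cdot X$ has variance $\sigma^2$, its density is at most $1/\sigma$ and its centered $L^p$ norm is at most $Cp\sigma$. By Chebyshev's inequality, $\mathrm{poly}(n,1/\delta)$ samples give an empirical covariance $S$ with $S/2\preceq\Sigma\preceq2S$, except with probability $\delta$. We call such an $S$ *accurate*.

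**(F2) Strong log-concavity** (Bakry et al., 2014). If $X$ is $t$-strongly log-concave, then
$$\mathrm{Var}\,\phi(X)\le t^{-1}\,\mathbb E|\nabla\phi(X)|^2,\qquad \mathbb E e^{\lambda\theta\cdot(X-\mathbb EX)}\le e^{\lambda^2/2t}.$$

**(F3) Poincaré inequality** (Klartag, 2023). For every log-concave $X$,
$$\mathrm{Var}\,\phi(X)\le C(\log n)\,\|\Sigma\|\,\mathbb E|\nabla\phi(X)|^2.$$

### 3.2 The Query Model

The learner may evaluate a measurable function $f:\mathbb R^n\to[-1,1]$ at any point. It knows $\mu$ in the sense that it can sample any *Gaussian tilt*
$$e^{b\cdot x-x^\top Qx/2}\mu(dx),\qquad Q\succeq0,$$
after normalization. Every tilt is log-concave. Given an evaluation oracle for the density of $\mu$, standard samplers therefore provide this access up to negligible total variation error, under their usual initialization assumptions (Lovász and Vempala, 2006). We count oracle calls and real arithmetic operations, including elementary functions and Gaussian draws.

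**Definition 3.2.** A frequency $\xi\in\mathbb R^n$ is *$\eta$-heavy* for $(f,\nu)$ if $|\mathbb E_\nu[f(x)e^{i\xi\cdot x}]|\ge\eta$.

## 4 Locating Heavy Frequencies

This section establishes the following theorem. The supporting results are proved in Appendix B.

**Theorem 4.1.** *Let $\mu$ be rounded and log-concave. Let $\eta,\delta\in(0,1/2)$, $K\ge1$ and $\ell=\log(nK/\eta)$. In time $\exp(O(\ell^{25}))\log(1/\delta)$ one can compute a list of vectors such that, with probability at least $1-\delta$, every $\eta$-heavy frequency for $(f,\mu)$ of norm at most $K$ is within distance $9\sqrt{\log(16/\eta)}$ of the list.*

### 4.1 Refining an Estimate with Moments

We begin at a single scale. Let $\nu$ be $1$-strongly log-concave with covariance at least $vI$, where $0<v\le1$. For a large constant $C_0$, set

$$\Lambda=2\sqrt{\frac{\log(8/\eta)}{v}},\qquad R=\frac{128\Lambda}{v},\qquad \alpha=\frac1{2R},\qquad m=\lceil C_0R^2\log(nR)\rceil.\tag{2}$$

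For $\phi\in L^2(\nu)$, define symmetric tensors $T_k^\phi$ by the expansion near $\zeta=0$

$$\frac{\mathbb E_\nu[\phi(x)e^{\zeta\cdot x}]}{\mathbb E_\nu[e^{\zeta\cdot x}]}=\sum_{k\ge0}\langle T_k^\phi,\zeta^{\otimes k}\rangle.\tag{3}$$

**Lemma 4.2.** *Let $F$ be complex-valued with $|F|\le1$. Suppose that $\rho\theta$ is $\eta$-heavy for $(F,\nu)$, where $|\theta|=1$ and $\Lambda\le\rho\le4\Lambda$. Then for some $\phi\in\{F,x_1,\dots,x_n\}$ and some $1\le k\le m$,*
$$|\langle T_k^\phi,\theta^{\otimes k}\rangle|\ge\alpha^k\qquad\text{and}\qquad\|T_k^\phi\|_F\le1.$$

Intuitively, either $\nu$ looks Gaussian along $\theta$, in which case the labels must reveal $\theta$, or it does not, in which case its own moments do. The next lemma extracts a direction from such a tensor.

**Lemma 4.3.** *There is a randomized procedure, running in time $n^{O(k)}$, that maps a nonzero real symmetric tensor $T$ of order $k$ to a unit vector $u$ with the following property. If $|\theta|=1$, $0<a\le1$ and $|\langle T,\theta^{\otimes k}\rangle|\ge a^k\|T\|_F$, then*
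$$\Pr[u\cdot\theta\ge a/16]\ge e^{-Ck/a^2}.$$

Repeated steps in such directions shrink the error by a constant factor.

**Proposition 4.4.** *Given samples from $\nu$, queries to $f$ and a vector $\hat\xi$, one can compute in time $\exp(O(m^2\log(nm)))$ a random vector $\hat\xi'$ with the following property. For each $\xi$ that is $\eta$-heavy for $(f,\nu)$ and satisfies $|\xi-\hat\xi|\le4\Lambda$,*
$$\Pr[|\xi-\hat\xi'|\le\Lambda]\ge e^{-CmR^4}.$$

### 4.2 Changing Scale by Conditioning

Put $\nu_0=\mu$ and $t=c_0/\ell^2$ for a small constant $c_0$. Given $\nu_j$, compute an empirical covariance $S_j$. Draw a fresh $X\sim\nu_j$, observe
$$Y=X+\mathcal N(0,S_j/t),$$
and let $\nu_{j+1}$ be the conditional law of $X$ given $Y$.

Each $\nu_j$ is a Gaussian tilt of $\mu$. For $j\ge1$, it is $1$-strongly log-concave in the coordinates $\sqrt t\,S_{j-1}^{-1/2}x$. In those coordinates a frequency $\omega$ has length
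$$|\omega|_{(j)}=(\omega^\top S_{j-1}\omega/t)^{1/2}.$$

**Lemma 4.5.** *There is $J=O(\ell^3)$ such that, for each $\xi$ that is $\eta$-heavy for $(f,\mu)$ with $|\xi|\le K$, the following hold together with probability at least $\eta/4$:*

1. *For $1\le j\le J$, the frequency $\xi$ is $(\eta/2)$-heavy for $(f,\nu_j)$.*
2. *For $1\le j\le J$, we have $\mathrm{Cov}(\nu_j)\succeq S_{j-1}/4$.*
3. *For all $\omega$ and $1\le j<J$, we have $|\omega|_{(j)}\le3|\omega|_{(j+1)}$ and $|\omega|\le2\sqrt t\,|\omega|_{(1)}$.*
4. *$|\xi|_{(J)}^2\le2/t$.*

**Proof of Theorem 4.1.** Generate the chain and set $\hat\xi=0$. For $j=J,\dots,1$, update $\hat\xi$ by applying Proposition 4.4 to $\nu_j$ in the coordinates above, with parameters $\eta/2$ and $v=t/4$. Thus $\Lambda^2=16\log(16/\eta)/t$.

Fix a heavy $\xi$ and suppose that the event of Lemma 4.5 holds. Items 1 and 2 give the heaviness and covariance hypotheses of each call. Item 4 gives the distance hypothesis of the first call. By item 3, the success of one call gives the distance hypothesis of the next. Hence, with probability at least
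$$p=(\eta/4)e^{-CJmR^4},$$
we finish with $|\xi-\hat\xi|\le2\sqrt t\Lambda=8\sqrt{\log(16/\eta)}$. Since $R^2=O(\ell^7)$ and $m=O(\ell^8)$, we have $p\ge\exp(-O(\ell^{25}))$.

The set of heavy frequencies of norm at most $K$ contains a $1$-net of size at most $(3K)^n$. Repeat the procedure $\lceil p^{-1}(n\log(3K)+\log(1/\delta))\rceil$ times and take a union bound over the net. ∎

### 4.3 Limits of Covers: Radius and Size

Two examples with $f=1$ show how far Theorem 4.1 could be improved.

For the standard Gaussian, the heavy set is the ball of radius $\sqrt{2\log(1/\eta)}$. By volume, covering it at half that radius takes at least $2^n$ balls.

For the uniform measure on $[-\sqrt3,\sqrt3]^n$, take $\eta=1/n$ and a large constant $M$ with $\sin(\sqrt3M)=1$. Let $k=\lfloor\log n/\log(\sqrt3M)\rfloor$. For every $k$-element set $A$, the vector $M\mathbf 1_A$ is heavy. A greedy choice gives at least $(n/k)^k/(2^kn^{k/2})$ such sets with pairwise symmetric differences of size at least $k$. The corresponding vectors are at least $M\sqrt k$ apart. Since $M$ is arbitrary, any cover at radius $O(\sqrt{\log n})$ needs $n^{\Omega(\log n)}$ balls.

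## 5 Benefits of Queries: Competing with the Best Model

We now turn covers into predictors. Proofs are in Appendix C.

### 5.1 Sums of Sinusoids

For $B,K\ge1$, let $\mathcal F(B,K)$ consist of the real-valued functions $g(x)=\int e^{i\xi\cdot x}\pi(d\xi)$, where $\pi$ is a complex measure on $\{|\xi|\le K\}$ of total variation at most $B$.

**Theorem 5.1.** *Let $\mu$ be rounded and log-concave, let $f:\mathbb R^n\to[-1,1]$, and let $q\in\{1,2\}$. In time $2^{\mathrm{polylog}(nBK/\varepsilon)}$ one can compute $h:\mathbb R^n\to[-1,1]$ such that, with probability at least $0.95$,*
$$\mathbb E_\mu|f-h|^q\le\inf_{g\in\mathcal F(B,K)}\mathbb E_\mu|f-g|^q+\varepsilon.$$
*The function $h$ can be evaluated within the same time bound, without either oracle.*

### 5.2 Halfspaces and Two-Layer Networks

**Corollary 5.2.** *For every log-concave $\mu$ and every $f:\mathbb R^n\to\{\pm1\}$, guarantee (1) can be achieved with probability $0.9$ in time $2^{\mathrm{polylog}(n/\varepsilon)}$. If $\mathrm{opt}$ is taken over all Boolean functions of $k$ halfspaces, the time is $2^{\mathrm{poly}(k,\log(n/\varepsilon))}$.*

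**Corollary 5.3.** *Theorem 5.1 also holds, in time $2^{\mathrm{polylog}(nW/\varepsilon)}$, for the class of networks $\sum_j a_j\sigma_j(w_j\cdot x)$ of any width. Here $W\ge1$, $\sum_j|a_j|\le W$, $|w_j|\le1$, and each $\sigma_j$ is $1$-Lipschitz with $|\sigma_j(0)|\le1$.*

### 5.3 Unknown Distributions Remain Hard

In *continuous LWE* (Bruna et al., 2021), one receives independent pairs $(x,z)$ with $x\sim\mathcal N(0,I)$. In the null case, $z$ is uniform modulo $1$ and independent of $x$. In the planted case,
$$z=\sqrt n\,w\cdot x+\mathcal N(0,n^{-2})\pmod 1$$
for a hidden uniformly random unit vector $w$. The task is to tell the two cases apart. It is conjectured to need time $2^{n^{\Omega(1)}}$.

**Proposition 5.4.** *Suppose that a learner given only random examples and label queries achieves (1), with $\varepsilon=n^{-8}$ and probability $0.9$, for every rounded log-concave $\mu$. If its training and evaluation times are at most $T\le2^{n/2}$, then continuous LWE can be solved in time $\mathrm{poly}(n,T)$.*

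## 6 Discussion

We asked whether queries help agnostic learning when the input coordinates are dependent. Under log-concavity they give a quasi-polynomial running time, provided that the learner knows the distribution.

**Limitations.** The exponent in Theorem 4.1 is large, and we have not optimized it. For fixed $\varepsilon$, earlier algorithms are polynomial in $n$ and ours is not. Our bound is the better one once $1/\varepsilon$ exceeds a sufficiently large power of $\log n$. The learner is improper: its output is not itself a halfspace.

**From quasi-polynomial to polynomial time.** By Section 4.3, a polynomial-time learner could not list an explicit cover at our radius. Whether an implicit representation would suffice remains open.

## A Further Background on Stochastic Localization

Let $X\sim\nu$ be log-concave, and let $Y_s=sX+B_s$ for an independent Brownian motion $B$. The law $\nu^s$ of $X$ given the path up to time $s$ is the tilt of $\nu$ by $e^{Y_s\cdot x-s|x|^2/2}$. Given this path, the later laws follow the same process started from $\nu^s$.

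Write $a_s$ and $A_s$ for the mean and covariance of $\nu^s$. For a Brownian motion $W$ adapted to the observations,
$$da_s=A_s\,dW_s,\qquad dA_s=\sum_iH_i\,dW_s^i-A_s^2\,ds,$$
where $H_i=\mathbb E_{\nu^s}[\bar x_i\,\bar x\bar x^\top]$ and $\bar x=x-a_s$ (see Klartag and Lehec, 2022). Estimates of the following kind are standard in that literature. We prove the two-sided version that we need.

**Lemma A.1.** *If $\|A_0\|\le10$, then*
$$\Pr\Big[\sup_{s\le T}\|A_s-A_0\|\ge\tfrac14\Big]\le2n\,e^{-c/(T\log n)}.$$

*Proof.* For small $c$ the bound is trivial unless $T\le10^{-3}$. Stop the process when $\|A_s-A_0\|$ reaches $1/4$. Until then $\|A_s\|\le11$, so the drift contributes at most $121T\le1/8$.

For a unit vector $\theta$, let $H=\sum_i\theta_iH_i$. Symmetry of third moments gives $\theta^\top(\sum_iH_i^2)\theta=\|H\|_F^2$. By Cauchy–Schwarz and (F3),
$$\|H\|_F^2=\mathrm{Cov}(\theta\cdot\bar x,\ \bar x^\top H\bar x)\le C\sqrt{\log n}\,(\mathbb E|H\bar x|^2)^{1/2}\le C\sqrt{\log n}\,\|H\|_F.$$
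Hence $\sum_iH_i^2\preceq\sigma^2I$ with $\sigma^2=C\log n$.

Let $N_s$ be the stopped martingale part of $A_s-A_0$. The second derivative of $\mathrm{Tr}\,e^M$ in direction $H$ is at most $\mathrm{Tr}(e^MH^2)$. By Itô's formula, $e^{-\lambda^2\sigma^2s/2}\,\mathrm{Tr}\,e^{\pm\lambda N_s}$ are therefore nonnegative supermartingales starting at $n$. The maximal inequality gives
$$\Pr\Big[\sup_{s\le T}\|N_s\|\ge\tfrac18\Big]\le2n\,e^{-\lambda/8+\lambda^2\sigma^2T/2}.$$
Take $\lambda=1/(8\sigma^2T)$. ∎

## B Proofs for Locating Frequencies (Section 4)

### B.1 Moment Tensors

**Lemma B.1.** *If $\nu$ is $1$-strongly log-concave, then $\|T_k^\phi\|_F\le\|\phi\|_{L^2(\nu)}$.*

*Proof.* Define symmetric tensors of polynomials $P_k$ by
$$\frac{e^{\zeta\cdot x}}{\mathbb E_\nu e^{\zeta\cdot x}}=\sum_k\langle P_k(x),\zeta^{\otimes k}\rangle.$$
Then $P_0=1$, $\mathbb EP_k=0$ for $k\ge1$, and $T_k^\phi=\mathbb E[\phi P_k]$. Differentiating in $x_j$ multiplies the left side by $\zeta_j$. So for every symmetric tensor $S$,
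$$\partial_j\langle P_k,S\rangle=\langle P_{k-1},S(e_j,\cdot)\rangle.$$
By (F2) and induction on $k$,
$$\mathbb E|\langle P_k,S\rangle|^2\le\sum_j\|S(e_j,\cdot)\|_F^2=\|S\|_F^2.$$
Take $S=\overline{T_k^\phi}$ and apply Cauchy–Schwarz. ∎

**Proof of Lemma 4.2.** Translating the coordinates preserves heaviness and the tensors of order $k\ge1$, so assume that $\nu$ is centered. The norm bound follows from Lemma B.1, since each coordinate has variance at most $1$ by (F2).

Suppose that $|\langle T_k^\phi,\theta^{\otimes k}\rangle|<\alpha^k$ for all the listed $\phi$ and $k$. For $u\in\mathbb C$, put
$$z(u)=\mathbb Ee^{u\theta\cdot x},\qquad z_F(u)=\mathbb E[Fe^{u\theta\cdot x}].$$
These functions are entire. By (F2) and Cauchy–Schwarz, $|z(u)|,|z_F(u)|\le e^{|u|^2/2}$ and $|z'(u)|\le e^{|u|^2}$.

*Step 1: two approximate identities.* Let $q$ and $q_F$ be the degree-$m$ Taylor polynomials of $z'/z$ and $z_F/z$ at $0$. The $k$-th coefficient of $q$ is $\sum_j\theta_j\langle T_k^{x_j},\theta^{\otimes k}\rangle$. It vanishes for $k=0$, and otherwise has modulus at most $\sqrt n\,\alpha^k$. Since $\alpha R=1/2$, on the disc $|u|\le R$ we have $|q|\le\sqrt n$, and similarly $|q_F|\le2$.

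The entire functions $z'-qz$ and $z_F-q_Fz$ vanish to order $m+1$ at $0$, and are bounded by $3\sqrt n\,e^{R^2}$ on this disc. Schwarz's lemma gives, for $|u|\le R/2$,
$$|z'-qz|,\ |z_F-q_Fz|\le\Delta:=3\sqrt n\,e^{R^2}2^{-m}.\tag{4}$$
For $C_0$ large in (2),
$$\log(1/\Delta)>R^2\log_2(R\sqrt n).\tag{5}$$
In particular, $\Delta\le\eta/8$.

*Step 2: no zeros.* Let $L=R/4$, and suppose that $z(u_0)=0$ with $|u_0|\le L$. Write $M(r)=\max_{|u-u_0|\le r}|z(u)|$ and $r_0=1/(2\sqrt n)$. Integrating (4) from $u_0$ gives
$$M(r_0)\le r_0(\sqrt n\,M(r_0)+\Delta),$$
so $M(r_0)\le\Delta$. We also have $M(L)\ge|z(0)|=1$ and $M(2L)\le e^{R^2}$. Hadamard's three-circle theorem at radii $r_0,L,2L$ yields
$$0\le\log M(L)\le\frac{\log\Delta}{\log_2(R\sqrt n)}+R^2.$$
This contradicts (5). Thus $z$ has no zero in $|u|\le L$.

*Step 3: Gaussian decay.* On this disc, write $\log z(u)=\sum_{k\ge2}g_ku^k$, where $g_2=\mathrm{Var}(\theta\cdot x)/2\ge v/2$. The real part is at most $L^2/2$, so Carathéodory's coefficient inequality gives $|g_k|\le L^{2-k}$. Since $\rho/L\le v/8$,
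$$\log|z(i\rho)|\le-\frac{v\rho^2}2+\frac{2\rho^3}L\le-\frac{v\rho^2}4\le-\log(8/\eta).$$
By (4), $|z_F(i\rho)|\le2\eta/8+\Delta<\eta$. This contradicts the heaviness of $\rho\theta$. ∎

### B.2 From Tensors to Directions

**Proof of Lemma 4.3.** Set $U_k=T$ and $U_{j-1}=U_j(g_j,\cdot)$ for independent standard Gaussian vectors $g_j$. Choose $j\in\{1,\dots,k\}$ uniformly. View $U_j$ as an $n\times n^{j-1}$ matrix, multiply it by a fresh standard Gaussian vector to obtain $y$, and output $u=y/|y|$ (any unit vector if $y=0$).

Let $s=4/a$. Call $U_j$ *aligned* if $\|U_j(\theta,\cdot)\|_F\ge\|U_j\|_F/s$. Consider the invariant
$$|\langle U_j,\theta^{\otimes j}\rangle|\ge a^j\|U_j\|_F>0.\tag{6}$$
It holds for $j=k$. For $j=1$ it implies alignment.

Suppose that (6) holds and $U_j$ is not aligned. Write $g_j=\gamma\theta+g^\perp$, and consider three events:

- $\gamma\in[s,2s]$;
- $\|U_j(g^\perp,\cdot)\|_F\le2\|U_j\|_F$;
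- $U_j(g^\perp,\theta,\dots,\theta)\cdot\langle U_j,\theta^{\otimes j}\rangle\ge0$.

The first has probability at least $e^{-2s^2}$ and is independent of the others. By Markov's inequality and the symmetry $g^\perp\mapsto-g^\perp$, the other two hold together with probability at least $3/8$. When all three hold, the left side of (6) is multiplied by at least $s$, while $\|U_{j-1}\|_F\le4\|U_j\|_F$. So (6) holds for $j-1$.

It follows that some nonzero $U_j$ is aligned with probability at least $(\tfrac38e^{-2s^2})^{k-1}$. We choose that index with probability $1/k$. Then $y\cdot\theta$ is a centered Gaussian of standard deviation at least $\|U_j\|_F/s$, and $\mathbb E|y|^2=\|U_j\|_F^2$. With probability at least $0.6-0.25$, we have both $|y\cdot\theta|\ge\|U_j\|_F/(2s)$ and $|y|\le2\|U_j\|_F$. On half of this event, by symmetry, $u\cdot\theta\ge1/(4s)=a/16$. ∎

**Proof of Proposition 4.4.** Let $\beta=\alpha/128$. One step consists of the following.

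1. Set $F(x)=f(x)e^{i\hat\xi\cdot x}$.
2. Choose uniformly a function $\phi\in\{F,x_1,\dots,x_n\}$, an order $1\le k\le m$, and either the real or the imaginary part.
3. Estimate that part of $T_k^\phi$ to Frobenius error $\alpha^k/4$.
4. Apply Lemma 4.3 to the estimate, and replace $\hat\xi$ by $\hat\xi+\beta\Lambda u$.

Run $\lceil16/\beta^2\rceil$ steps and output a uniformly random iterate, counting the initial one.

*Cost of estimation.* Move the origin to an independent sample. With probability $0.99$ it lies within $10\sqrt n$ of the mean, and then all absolute moments of order at most $2m+2$ are bounded by $(nm)^{O(m)}$.

Work with power series truncated after degree $m$. The sum of the absolute values of the coefficients is a submultiplicative norm, and it dominates the Frobenius norm of each tensor. The numerator and the denominator $Z$ of (3) have norm $(nm)^{O(m)}$, and $1/Z=\sum_{j\le m}(1-Z)^j$. So it suffices to estimate each moment to accuracy $\exp(-Cm^2\log(nm))$. By Chebyshev's inequality, this takes the stated time and succeeds with probability at least $1/2$.

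*Progress.* Suppose that $\xi-\hat\xi=\rho\theta$ with $\Lambda<\rho\le4\Lambda$. With probability at least $1/(4m(n+1))$, we choose the tensor of Lemma 4.2, choose its better part, and estimate it successfully. The estimate $T$ then satisfies $\|T\|_F\le2$ and $|\langle T,\theta^{\otimes k}\rangle|\ge\alpha^k/4$, so Lemma 4.3 applies with $a=\alpha/8$.

Thus $u\cdot\theta\ge\beta$ with probability at least $e^{-CmR^2}$, and in that case
$$|\rho\theta-\beta\Lambda u|^2\le\rho^2-\beta^2\Lambda^2.$$
After at most $\lceil16/\beta^2\rceil=O(R^2)$ consecutive successes, an iterate lies within $\Lambda$ of $\xi$. We output it with probability $\Omega(R^{-2})$. ∎

### B.3 The Chain of Measures

**Proof of Lemma 4.5.** Write $\Sigma_j=\mathrm{Cov}(\nu_j)$, and take $J=1+\lceil(4/t)\log(32K^2/\eta)\rceil$. Choose the sample sizes so that all of $S_0,\dots,S_{J-1}$ are accurate, except with probability $\eta/16$.

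*Item 1.* The conditional mean of $\nu_{j+1}$ given the past is $\nu_j$. So for a suitable fixed phase $\varphi$,
$$M_j=\mathrm{Re}\big(e^{i\varphi}\,\mathbb E_{\nu_j}[fe^{i\xi\cdot x}]\big)$$
is a martingale in $[-1,1]$ with $M_0\ge\eta$. Let $\tau$ be the first index with $M_\tau<\eta/2$. Optional stopping gives $\eta\le\eta/2+\Pr[\tau>J]$. Item 1 therefore holds with probability at least $\eta/2$.

*Items 2 and 3.* Suppose that $S_j$ is accurate. In the coordinates $S_j^{-1/2}x$, the step from $\nu_j$ to $\nu_{j+1}$ is the process of Appendix A run for time $t$, with $I/2\preceq A_0\preceq2I$. By Lemma A.1, $\Sigma_{j+1}\succeq S_j/4$ except with probability $2ne^{-c\ell/c_0}$. For small $c_0$, these probabilities sum to at most $\eta/16$. This gives item 2. Item 3 follows from
$$S_{j-1}\preceq4\Sigma_j\preceq8S_j\qquad\text{and}\qquad S_0\succeq I/4.$$

*Item 4.* The conditional mean is at least as good an estimator of $X$ as the best affine function of $Y$. If $S_j$ is accurate, then
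$$\mathbb E[\Sigma_{j+1}\mid\nu_j,S_j]\preceq(\Sigma_j^{-1}+tS_j^{-1})^{-1}\preceq\frac{\Sigma_j}{1+t/2}.$$
By Markov's inequality, the probability that all estimates are accurate and $\xi^\top\Sigma_{J-1}\xi>1$ is at most $2K^2(1+t/2)^{1-J}\le\eta/16$. If the estimates are accurate and $\xi^\top\Sigma_{J-1}\xi\le1$, then $|\xi|_{(J)}^2\le2/t$.

All four items hold with probability at least $\eta/2-3\eta/16\ge\eta/4$. ∎

## C Proofs for Learning (Section 5)

### C.1 From a Cover to a Correlated Predictor

Near a center of the cover, we would like to replace the remaining oscillation by a Taylor polynomial. Exponential tails make this too costly, so we first trim the measure.

**Lemma C.1.** *Let $\mu$ be rounded and log-concave, let $\kappa\in(0,1/2)$, and let $p\ge2$. In expected time $\mathrm{poly}(n,1/\kappa,p^p)$ one can sample a probability measure $\mu'\le2\mu$ such that $d_{TV}(\mu,\mu')\le\kappa$ and, for all unit vectors $\theta$,*
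$$\|\theta\cdot x\|_{L^p(\mu')}\le C\sqrt p\,\log(n/\kappa).$$

*Proof.* Use the process of Appendix A up to time $T=c/\log^2(n/\kappa)$. By Lemma A.1, $\|A_s\|\le9/4$ throughout, except with probability $\kappa/2$.

Draw $X$ and the observations at times $jT/N$ for $0\le j<N$. Estimate the covariance at each of these times from fresh samples, so that all estimates are accurate except with probability $\kappa'=\min(\kappa,p^{-2p})/2$. Accept $X$ if every estimate has norm at most $5$, and let $\mu'$ be its law given acceptance. Rejection has probability at most $\kappa$, which gives $\mu'\le2\mu$ and the total variation bound.

Let $\tau$ be the first time at which $\|A_s\|=11$, and let $E$ be the event that we accept and $\tau\le T$. Acceptance with accurate estimates implies $\|A_s\|\le10$ at every grid time. Applying Lemma A.1 to each grid interval gives
$$\Pr[E]\le\kappa'+2nNe^{-cN/\log n}\le p^{-2p}$$
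for a suitable $N=\mathrm{poly}(p,\log n)$. By Cauchy–Schwarz and (F1), $\|\mathbf 1_E\,\theta\cdot X\|_p\le C$.

On acceptance outside $E$,
$$\theta\cdot X=\theta\cdot a_0+\theta\cdot(a_{T\wedge\tau}-a_0)+\theta\cdot(X-a_T).$$
The first term has absolute value at most $1$. The second is a continuous martingale with quadratic variation at most $121T$, so its $L^p$ norm is $O(\sqrt p)$. The third has $L^p$ norm $O(\sqrt{p/T})$ by (F2). Conditioning on acceptance costs a factor of at most $2$. ∎

Write $\mathrm{clip}$ for the projection onto $[-1,1]$.

**Lemma C.2.** *Let $\mu$ be rounded and log-concave. Suppose that $\hat\xi$ is within $R_0=9\sqrt{\log(16/\eta)}$ of an $\eta$-heavy frequency $\xi$ for $(f,\mu)$. In time $2^{\mathrm{polylog}(n/\eta)}/\delta$ one can find, with probability $1-\delta$, an explicit function $\phi:\mathbb R^n\to[-1,1]$ with $\mathbb E_\mu[f\phi]\ge\eta^2/256$.*

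*Proof.* Take $\kappa=\eta^2/512$ and $D=\lceil C_1R_0^2\log^2(n/\kappa)\rceil$ for a large constant $C_1$. Let $\mu'$ be given by Lemma C.1 with $p=2D$. Put $F=fe^{i\hat\xi\cdot x}$.

The Taylor polynomial of $e^{i(\xi-\hat\xi)\cdot x}$ of degree $D-1$ has $L^2(\mu')$ error at most
$$\frac{(CR_0\sqrt{2D}\log(n/\kappa))^D}{D!}\le2^{-D}\le\eta/8.$$
Multiplying it by a phase gives a polynomial $P^*$ with
$$\mathrm{Re}\,\mathbb E_{\mu'}[FP^*]\ge\eta-2\kappa-\eta/8\ge3\eta/4,\qquad\|P^*\|_{L^2(\mu')}\le9/8.$$
The absolute values of its coefficients sum to at most $B_0=(nR_0)^D$.

Estimate all moments $\mathbb E_{\mu'}[x^\gamma]$ and $\mathbb E_{\mu'}[Fx^\gamma]$ of degree at most $2D$ to accuracy $\eta/(8B_0^2)$. Since $\mu'\le2\mu$, Chebyshev's inequality and (F1) give the stated cost. Then solve a convex feasibility problem: find $P$ of degree less than $D$, with absolute coefficient sum at most $B_0$, whose empirical moments satisfy
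$$\widehat{\mathbb E}|P|^2\le3,\qquad\mathrm{Re}\,\widehat{\mathbb E}[FP]\ge\eta/2.$$
The polynomial $P^*$ satisfies these constraints with slack.

For any solution, $G=\mathrm{Re}(e^{i\hat\xi\cdot x}P)$ has $\mathbb E_{\mu'}G^2\le4$ and $\mathbb E_{\mu'}[fG]\ge3\eta/8$. Let $M=32/\eta$ and $\phi=\mathrm{clip}(G/M)$. Then $\mathbb E_{\mu'}|G-M\phi|\le4/M=\eta/8$, so $\mathbb E_{\mu'}[f\phi]\ge\eta^2/128$. Passing from $\mu'$ to $\mu$ loses at most $2\kappa$. ∎

### C.2 Boosting

**Proof of Theorem 5.1.** Assume $\varepsilon<1/2$. Let $\psi(u)=\sqrt{u^2+\varepsilon^2}$ if $q=1$, and $\psi(u)=u^2/4$ if $q=2$. In both cases $\psi$ is even and convex, $\psi''\le1/\varepsilon$, and $|\psi'|\le1$ on $[-2,2]$. Put
$$\mathcal L(h)=\mathbb E_\mu\psi(f-h),\qquad\eta=\frac\varepsilon{2B},\qquad\gamma=\frac{\eta^2}{256}.$$

Start from $h=0$. In each round, let $r=\psi'(f-h)$, which we can query. Apply Theorem 4.1 to $r$, and apply Lemma C.2 to every center, discarding infeasible programs. Add $-h$ to the resulting candidates. Estimate each correlation $\mathbb E[r\phi]$ to accuracy $\gamma/4$. If some estimate is at least $3\gamma/4$, update
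$$h\leftarrow\mathrm{clip}(h+\varepsilon\gamma\phi/2).$$
Otherwise stop.

Clipping cannot increase the loss, so each update lowers $\mathcal L$ by at least $\varepsilon\gamma^2/4-\varepsilon\gamma^2/8$. Since $0\le\mathcal L$ and $\mathcal L(0)\le2$, there are at most $16/(\varepsilon\gamma^2)$ updates. Choose the failure probabilities so that all subroutines succeed with probability $0.95$.

Suppose that $\mathcal L(h)>\mathcal L(g)+\varepsilon$ for some $g\in\mathcal F(B,K)$. Convexity gives $\mathbb E[r(g-h)]>\varepsilon$. So either $\mathbb E[-rh]>\varepsilon/2$, or $\mathbb E[rg]>\varepsilon/2$. In the second case, some frequency of norm at most $K$ is $\eta$-heavy for $(r,\mu)$. In both cases a candidate has correlation at least $\gamma$, and the algorithm does not stop.

The final $h$ therefore has excess loss at most $\varepsilon$ for $\mathcal L$, and at most $4\varepsilon$ for the original loss. Rescale $\varepsilon$. ∎

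**Proof of Corollary 5.2.** Use the empirical mean and covariance to make $\mu$ rounded. Affine maps preserve halfspaces and Gaussian tilts.

Fix $\delta>0$ and $M=C/\delta$. Consider $\mathrm{sign}(w\cdot x-b)$ with $|w|=1$. If $|b|>M$, it is within $\delta$ of a constant in $L^1(\mu)$. Otherwise, for $|w\cdot x|<M$ it agrees with a square wave in $w\cdot x$ of period $4M$.

The $N$-th Fejér mean of this wave takes values in $[-1,1]$. It has absolute coefficient sum $O(\log N)$ and $L^1$ error $O(M\log N/N)$ over a period. By (F1), some $N=\mathrm{poly}(1/\delta)$ makes its $L^1(\mu)$ distance from the halfspace at most $\delta$.

For a Boolean function of $k$ halfspaces, substitute these approximations into its multilinear extension, with $\delta=\varepsilon/k$. The extension is $1$-Lipschitz in each coordinate, so the result is within $\varepsilon$ of the function in $L^1(\mu)$. It belongs to $\mathcal F(B,K)$ with $B=(C\log N)^k$ and $K=\mathrm{poly}(k/\varepsilon)$.

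Theorem 5.1 now gives $\mathbb E|f-h|\le2\,\mathrm{opt}+2\varepsilon$. For $\tau$ uniform on $[-1,1]$, the expected error of $\mathrm{sign}(h-\tau)$ is $\mathbb E|f-h|/2$. Choose the best threshold on $O(\varepsilon^{-2})$ fresh examples, and rescale $\varepsilon$. ∎

**Proof of Corollary 5.3.** Extend each $\sigma_j$ from $[-M,M]$ by reflection to a $1$-Lipschitz function of period $4M$. By the fourth-moment bound in (F1), this changes $\sigma_j(w_j\cdot x)$ by $O(1/M)$ in $L^2(\mu)$. The $N$-th Fejér mean of the extension has uniform error $O(M\log N/N)$ and absolute coefficient sum $O(MN)$.

Take $M,N=\mathrm{poly}(W/\varepsilon)$. Every network is then within $c\varepsilon/W$ in $L^2(\mu)$ of a member of $\mathcal F(B,K)$, with $B,K=\mathrm{poly}(W/\varepsilon)$. The network has $L^2$ norm at most $3W$, so either loss changes by at most $\varepsilon$. Apply Theorem 5.1 and rescale $\varepsilon$. ∎

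### C.3 Hiding the Signal in the Distribution

**Proof of Proposition 5.4.** Assume that $n$ is large. Let $f$ take an independent random sign on each orthant. The reduction draws these signs as they are needed, so it can answer every query itself.

Choose a smooth $b:\mathbb R\to[0,1]$ that vanishes near $0$, equals $1$ for $|u|\ge1/(100n)$, and satisfies $|b'|\le Cn$ and $|b''|\le Cn^2$. Put $\chi(x)=\prod_ib(x_i)$ and $a=n^{-5}$. Accept a challenge pair $(x,z)$ with probability
$$\tfrac12\big(1+af(x)\chi(x)\cos2\pi z\big),$$
and give the learner the example $(x,f(x))$.

*Null case.* The accepted points are Gaussian and independent of $f$. The learner sees the signs of at most $T$ orthants, whose total mass is at most $2^{-n/2}$. On the remaining orthants, the correlation of its output with $f$ has mean zero and variance at most $2^{-n}$. Its error is thus at least $1/2-\varepsilon$ with probability $1-o(1)$.

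*Planted case.* Write $g(u)=\cos(2\pi\sqrt n\,u)$. The accepted points have a law $\mu$ with density proportional to
$$e^{-|x|^2/2}(1+U(x)),\qquad U(x)=a\,e^{-2\pi^2/n^2}f(x)\chi(x)g(w\cdot x).$$
The function $U$ is smooth, with $|U|\le a$, $|\nabla U|=O(an^{3/2})$ and $\|\nabla^2U\|=O(an^3)$. So $\mu$ is log-concave and rounded.

Under the standard Gaussian, $\Pr[\chi=1]\ge0.99$ and $\mathbb Eg(w\cdot x)^2\ge1/2$. Moreover, $|\mathbb E[fg(w\cdot x)]|\le2^{-n/4}$ with probability $1-o(1)$ over $f$. It follows that $\mathbb E_\mu[fg(w\cdot x)]\ge a/5$.

For $|u|\le n$,
$$g(u)=\frac{g(n)+g(-n)}2+\frac12\int_{-n}^ng'(y)\,\mathrm{sign}(u-y)\,dy.$$
The total weight on the right is $O(n^{3/2})$, and the event $|w\cdot x|>n$ has exponentially small probability. Some halfspace, possibly constant, therefore has correlation $\Omega(n^{-13/2})$ with $f$. By (1), the learner's error is at most $1/2-2\varepsilon$ with probability $0.9-o(1)$.

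Estimating the error on $O(\varepsilon^{-2})$ fresh accepted examples distinguishes the two cases. ∎
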